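\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{repone}{Theorem 1}
\newtheorem*{reptwo}{Theorem 2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ri}{ri}

\title{A Simple Proof of Manifold Identification for\\
Regularized Adaptive Momentum Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Huang and Lee that Regularized
Adaptive Momentum Dual Averaging (RAMDA), with inexact subproblem
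solutions, identifies the active manifold at its limit in finitely many
iterations. The original analysis tracks the first two moments of the
stochastic gradient along the random trajectory. We instead evaluate
every sampled gradient at the limit point. The resulting vectors are
independent and identically distributed, and they differ from the
gradients actually used by a sequence tending to zero. The classical
strong law of large numbers then controls the gradient average, and a
telescoping sum controls the preconditioner. A comparison of subgradients
due to Wu, Lee, and Xie, which we prove in full, finishes the argument.
The proof also removes two hypotheses on the trajectory: a bound on the
speed of the iterates and a uniform bound on the fourth moments of the
gradients.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large neural networks are cheaper to store and evaluate when their
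weights are group sparse or of low rank. A nonsmooth regularizer can give
the stationary points of the training problem such a structure. Training
stops after finitely many steps, however, and a point close to a sparse
vector need not be sparse. One therefore wants the iterates themselves to
reach the \emph{active manifold}, the set of nearby points that have the
structure of the limit.

Huang and Lee \cite{HL24} obtained this guarantee for an adaptive method,
RAMDA. Their main result \cite[Theorem~3]{HL24} says that, almost surely
on the event of convergence to a nondegenerate point, the subproblem
solutions eventually stay in the active manifold. It builds on their
stationarity theorem \cite[Theorem~2]{HL24}. The simplest complete proof
that we know how to assemble from the literature has three parts.
(i)~\emph{Gradient average}: The stochastic gradients are dependent, and
their conditional mean moves with the iterate. A stochastic approximation
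lemma of Ruszczy\'nski \cite[Lemma~1]{Rus80} shows that their average
tracks this moving target, provided the iterates move slowly.
(ii)~\emph{Preconditioner}: The same lemma is applied to the squared
gradients, using fourth moments, to find the asymptotic form of the
preconditioner.
(iii)~\emph{Identification}: These results are turned into estimates for
the subgradients and values of the whole objective, and an identification
theorem is invoked. For that last theorem a short proof is now available
\cite[Lemma~3.5]{WLX26}.

Our observation is that no tracking is needed. The theorem concerns only
runs that converge to a given point $\bar W$. On such a run, the gradient
of the $t$th sampled loss at the current iterate is within $o(1)$ of the
gradient of the same loss at $\bar W$. The latter gradients form an
i.i.d.\ sequence that does not involve the algorithm. We need only two
properties of this sequence, and both survive any perturbation that tends
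to zero.

This note contributes the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{\emph{A proof without stochastic approximation}}:
Parts (i) and (ii) are replaced by the strong law for independent
variables and a crude upper bound on the preconditioner. They directly
produce convergent subgradients of the regularizer, so the estimates for
the whole objective in (iii) disappear as well. We cite no tracking lemma
or identification theorem in the proof.
\item \textbf{\emph{The same conclusions from fewer hypotheses}}:
The speed condition is dropped, and the fourth-moment bound along the
trajectory becomes a second moment at the initial point. The speed
condition can fail almost surely even for a convex problem in two
variables.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Dual Averaging for Deep Learning.}
Regularized dual averaging is due to Xiao \cite{Xia10}, following
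Nesterov \cite{Nes09}. Huang and Lee added momentum in their method RMDA
\cite{HL22}, and then the cube-root preconditioner of Defazio and Jelassi
\cite{DJ22} in RAMDA \cite{HL24}. Both of their analyses assume the speed
condition, and \cite{HL22} leaves sufficient conditions for it to future
work. We keep two elementary steps of those analyses: the convergence of
the momentum average (Lemma~\ref{lem:avg}) and the extraction of a
subgradient from the subproblem.

\paragraph{Identification by Stochastic Algorithms.}
Lee and Wright \cite{LW12} studied manifold identification by dual
averaging for convex problems. Duchi and Ruan \cite{DR21} proved almost
sure finite identification of active constraints for a weighted variant,
also in the convex case. Splitting the gradient noise into its value at
the solution and a remainder is a familiar device; see \cite{PJ92} and
\cite[Section~4.1]{DR21}. In the latter, both pieces are treated as
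martingale differences. Here convergence is given, so the remainder can
be discarded path by path.

\paragraph{Structure and Manifold Identification.}
Lewis \cite{Lew02} introduced partial smoothness, and Hare and Lewis
\cite{HL04} derived identification from it under prox-regularity and
nondegeneracy. Later treatments include \cite{DL14,Lee23,QL25}; the
version invoked in \cite{HL24} is from \cite{Lee23}. The shortest proof
we know is that of Wu, Lee, and Xie \cite[Lemma~3.5]{WLX26}. They move
each point to the manifold along a fixed normal space and add two
prox-regularity inequalities. Our proof of Theorem~\ref{thm:identify}
uses their argument, with one small change: we test against a fixed basis
of the normal space, where they argue by contradiction along a
subsequence. Our main simplification is the proof of
Theorem~\ref{thm:stationary}.

\section{Problem Setting and Algorithm}
\label{sec:alg}

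We use the notation of \cite{HL24}. The problem is
\[
  \min_{W\in\R^n}\ F(W):=f(W)+\psi(W),\qquad
  f(W):=\E_{\xi\sim\gD}[f_\xi(W)],
\]
where $f$ is real valued and $\psi:\R^n\to\R\cup\{+\infty\}$ is the
regularizer. The symbol $\partial$ denotes the limiting subdifferential.
It satisfies $\partial(h+a\psi)=\nabla h+a\,\partial\psi$ for $a>0$ and
continuously differentiable $h$ \cite[Exercise~8.8]{RW98}.

The inputs of RAMDA, fixed before the run, are a point $W^0$, a constant
$\epsilon>0$, learning rates $\eta_t>0$, momentum factors $c_t\in[0,1]$,
and tolerances $\epsilon_t\ge0$. Put $s_t:=\eta_t\sqrt t$ and
$\alpha_t:=s_1+\dots+s_t$, and let $\xi_1,\xi_2,\dots$ be independent
samples from $\gD$. Iteration $t$ computes
$G^t:=\nabla f_{\xi_t}(W^{t-1})$ and
\[
  V^t:=\sum_{k=1}^t s_kG^k,\qquad
  U^t:=\sum_{k=1}^t s_k\,G^k\circ G^k,\qquad
  P^t:=\Diag\big(\sqrt[3]{U^t}+\epsilon\big),
\]
with products and roots taken entrywise. Its subproblem has the objective
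\[
  Q_t(W):=\alpha_t\psi(W)+\inprod{V^t}{W}
  +\tfrac12\inprod{W-W^0}{P^t(W-W^0)}.
\]
A solver returns a point $\hat W^t$ such that
\begin{equation}
  \label{eq:inexact}
  \norm{z^t}\le\epsilon_t
  \quad\text{for some } z^t\in\partial Q_t(\hat W^t),
\end{equation}
and the next iterate is
\begin{equation}
  \label{eq:update}
  W^t:=(1-c_t)W^{t-1}+c_t\hat W^t.
\end{equation}
As in \cite[Theorems~2 and~3]{HL24}, condition \eqref{eq:inexact} is a
hypothesis, and the choice of solver does not matter. We do not need the
further requirement $Q_t(\hat W^t)\le Q_t(W^{t-1})$ made there.

\section{Analysis}
\label{sec:analysis}

We state the stationarity result and then the identification result.
Appendix~\ref{app:proof} proves both under the following assumption.

\begin{assumption}
\label{ass}
There is $L\ge0$ such that, for $\gD$-almost every $\xi$, the function
$f_\xi$ has an $L$-Lipschitz gradient. Moreover,
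$\E_{\xi\sim\gD}\norm{\nabla f_\xi(W^0)}^2<\infty$ and
\[
  \sum c_t=\infty,\qquad
  \sum \frac{s_t}{\alpha_t}=\infty,\qquad
  \sum \Big(\frac{s_t}{\alpha_t}\Big)^2<\infty,\qquad
  \frac{\epsilon_t}{\alpha_t}\to0.
\]
\end{assumption}

The hypotheses of \cite[Theorems~2 and~3]{HL24} imply
Assumption~\ref{ass}. The smoothness condition and the three series
conditions are the same. Their bound $\sup_t\E\norm{G^t}^4<\infty$, taken
at $t=1$, gives our moment condition. Their condition
$\sum\epsilon_t^2<\infty$ gives $\epsilon_t/\alpha_t\to0$ because
$\alpha_t\ge\alpha_1>0$. They also impose the speed condition
\begin{equation}
  \label{eq:speed}
  \frac{\alpha_t}{s_t}\norm{W^{t+1}-W^t}\to0\quad\text{almost surely},
\end{equation}
which we omit.

From now on, fix $\bar W\in\R^n$. If the event $\{\hat W^t\to\bar W\}$
has positive probability, then ``almost surely on this event'' means
``with conditional probability one,'' which is the formulation in
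\cite{HL24}. Recall that $\partial\psi$ is \emph{outer semicontinuous} at
$\bar W$ if $X^t\to\bar W$ and $\partial\psi(X^t)\ni Y^t\to Y$ imply
$Y\in\partial\psi(\bar W)$.

\begin{theorem}
\label{thm:stationary}
Under Assumption~\ref{ass}, almost surely on the event
$\{\hat W^t\to\bar W\}$, we have $W^t\to\bar W$, and there are
$Y^t\in\partial\psi(\hat W^t)$ with $Y^t\to-\nabla f(\bar W)$. For these
outcomes, $0\in\partial F(\bar W)$ if $\partial\psi$ is outer
semicontinuous at $\bar W$.
\end{theorem}

Identification requires two more notions.

\begin{definition}[Partial Smoothness \cite{Lew02,HL04}]
\label{def:ps}
We call $\psi$ partly smooth at $\bar W$ relative to $\gM\ni\bar W$ when
the following hold.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Near $\bar W$, the set $\gM$ is a $\mathcal C^2$ manifold on which
  $\psi$ is $\mathcal C^2$.
\item At each point of $\gM$ near $\bar W$, the Fr\'echet and limiting
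  subdifferentials of $\psi$ are equal and nonempty.
\item The subspace parallel to the affine hull of $\partial\psi(\bar W)$
  is the normal space $N$ of $\gM$ at $\bar W$.
\item The restriction of $\partial\psi$ to $\gM$ is continuous at
  $\bar W$. In particular, if $X^t\to\bar W$ in $\gM$, then every element
  of $\partial\psi(\bar W)$ is a limit of vectors
  $Z^t\in\partial\psi(X^t)$.
\end{enumerate}
\end{definition}

\begin{definition}[Prox-regularity \cite{PR96}]
\label{def:pr}
Let $\psi$ be finite and locally lower semicontinuous at $\bar W$. It is
prox-regular at $\bar W$ if each $\bar Y\in\partial\psi(\bar W)$ admits
$r,\rho>0$ such that
\begin{equation}
  \label{eq:pr}
  \psi(X')\ge\psi(X)+\inprod{Y}{X'-X}-\tfrac\rho2\norm{X'-X}^2
\end{equation}
whenever $Y\in\partial\psi(X)$ and the numbers $\norm{X-\bar W}$,
$\norm{X'-\bar W}$, $|\psi(X)-\psi(\bar W)|$, and $\norm{Y-\bar Y}$ are
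less than $r$.
\end{definition}

Finally, $\psi$ is \emph{subdifferentially continuous} at $\bar W$ if
$X^t\to\bar W$ and
$\partial\psi(X^t)\ni Y^t\to Y\in\partial\psi(\bar W)$ imply
$\psi(X^t)\to\psi(\bar W)$. We write $\ri$ for the relative interior.

\begin{theorem}
\label{thm:identify}
Let Assumption~\ref{ass} hold. Suppose that, at $\bar W$, the function
$\psi$ is prox-regular, subdifferentially continuous, and partly smooth
relative to $\gM$, and that the nondegeneracy condition
$-\nabla f(\bar W)\in\ri\partial\psi(\bar W)$ holds. Then, almost surely
on the event $\{\hat W^t\to\bar W\}$, there is $T_0$ such that
\[
  \hat W^t\in\gM\quad\text{for all }t\ge T_0.
\]
\end{theorem}

Theorems~\ref{thm:stationary} and~\ref{thm:identify} contain Theorems~2
and~3 of \cite{HL24}, respectively. The proofs use the preconditioner
only through $\norm{P^t}=o(\alpha_t)$. They therefore also remove
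\eqref{eq:speed} for RMDA \cite{HL22}, where $P^t=\sqrt t\,I$ and
$\sqrt t/\alpha_t\to0$ is assumed. We do not recover the intermediate
claims of \cite{HL24} that $V^t/\alpha_t$ and $U^t/\alpha_t$ track the
gradient moments whether or not the run converges; these are not part of
either theorem. Appendix~\ref{app:more} treats random limit points and
gives an example in which \eqref{eq:speed} fails.

\section{Conclusions}

On a convergent run, the gradients seen by RAMDA are an i.i.d.\ sequence
up to a vanishing error. This reduces the probabilistic part of the
identification theorem to the strong law of large numbers, and leaves
convergence as the only assumption on the long-run behavior of the
iterates. As in \cite{HL24}, we do not prove that the iterates converge.

\appendix
\part*{Appendices}

\section{Proofs}
\label{app:proof}

We use Kolmogorov's strong law \cite[Chapter~IV, \S3]{Shi96}: if
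$\zeta_t$ are independent real random variables of mean zero,
$0<b_t\uparrow\infty$, and $\sum\E[\zeta_t^2]/b_t^2<\infty$, then
$(\zeta_1+\dots+\zeta_t)/b_t\to0$ almost surely. We also use a classical
fact about averages, a form of the Toeplitz lemma.

\begin{lemma}
\label{lem:avg}
Let $x_t=(1-\gamma_t)x_{t-1}+\gamma_ty_t$ in $\R^n$, where
$\gamma_t\in[0,1]$ and $\sum\gamma_t=\infty$. If $y_t\to y$, then
$x_t\to y$.
\end{lemma}

\begin{proof}
Given $\delta>0$, choose $m$ with $\norm{y_t-y}\le\delta$ for $t>m$. By
induction,
$\norm{x_t-y}\le\delta+\norm{x_m-y}\prod_{k=m+1}^t(1-\gamma_k)$ for
$t\ge m$. The product tends to zero because
$1-\gamma_k\le e^{-\gamma_k}$.
\end{proof}

\begin{repone}
Under Assumption~\ref{ass}, almost surely on the event
$\{\hat W^t\to\bar W\}$, we have $W^t\to\bar W$, and there are
$Y^t\in\partial\psi(\hat W^t)$ with $Y^t\to-\nabla f(\bar W)$. For these
outcomes, $0\in\partial F(\bar W)$ if $\partial\psi$ is outer
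semicontinuous at $\bar W$.
\end{repone}

\begin{proof}
The bound
$\norm{\nabla f_\xi(W)}\le\norm{\nabla f_\xi(W^0)}+L\norm{W-W^0}$ shows
that each $\nabla f_\xi(W)$ is square integrable. It also permits
differentiation under the expectation, so $\nabla f=\E\nabla f_\xi$ is
$L$-Lipschitz. Hence the vectors
\[
  g^t:=\nabla f_{\xi_t}(\bar W)
\]
are i.i.d.\ with mean $\nabla f(\bar W)$ and finite second moment. For
the weights, $\alpha_t\ge\alpha_1\sum_{k\le t}s_k/\alpha_k\to\infty$.
Also $\sum s_t/\alpha_t^2<\infty$, since
$s_t/\alpha_t^2\le1/\alpha_{t-1}-1/\alpha_t$ for $t\ge2$. Therefore,
almost surely,
\begin{equation}
  \label{eq:iid}
  \frac1{\alpha_t}\sum_{k=1}^t s_kg^k\to\nabla f(\bar W)
  \qquad\text{and}\qquad
  \sum_{k=1}^\infty\frac{s_k}{\alpha_k^2}\norm{g^k}^2<\infty.
\end{equation}
The first statement is the strong law for the coordinates of
$s_t(g^t-\nabla f(\bar W))$, with $b_t=\alpha_t$; it applies because
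$\sum(s_t/\alpha_t)^2<\infty$. The second holds because the series has
finite expectation.

The rest is deterministic. Fix an outcome for which \eqref{eq:iid} holds,
every $\nabla f_{\xi_t}$ is $L$-Lipschitz, and $\hat W^t\to\bar W$.
Lemma~\ref{lem:avg} applied to \eqref{eq:update} gives $W^t\to\bar W$, so
\[
  \norm{G^t-g^t}\le L\norm{W^{t-1}-\bar W}\to0.
\]
We may thus replace $g^k$ by $G^k$ in \eqref{eq:iid}. For the average,
use Lemma~\ref{lem:avg} with $\gamma_t=s_t/\alpha_t$ and $y_t=G^t-g^t$,
for which $x_t=\alpha_t^{-1}\sum_{k\le t}s_ky_k$. For the series, use
$\norm{G^k}^2\le2\norm{g^k}^2+1$ for large $k$. This gives
\[
  \frac{V^t}{\alpha_t}\to\nabla f(\bar W)
  \qquad\text{and}\qquad
  S:=\sum_{k=1}^\infty\frac{s_k}{\alpha_k^2}\norm{G^k}^2<\infty.
\]
Every entry of $U^t$ is at most
$\sum_{k\le t}s_k\norm{G^k}^2\le S\alpha_t^2$, so
$\norm{P^t}\le S^{1/3}\alpha_t^{2/3}+\epsilon=o(\alpha_t)$. By
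\eqref{eq:inexact} and the sum rule,
\[
  Y^t:=\frac{z^t-V^t-P^t(\hat W^t-W^0)}{\alpha_t}
  \in\partial\psi(\hat W^t).
\]
Since $\norm{z^t}=o(\alpha_t)$ and $\{\hat W^t\}$ is bounded,
$Y^t\to-\nabla f(\bar W)$. Outer semicontinuity then gives
$-\nabla f(\bar W)\in\partial\psi(\bar W)$, that is,
$0\in\partial F(\bar W)$.
\end{proof}

\begin{reptwo}
Let Assumption~\ref{ass} hold. Suppose that, at $\bar W$, the function
$\psi$ is prox-regular, subdifferentially continuous, and partly smooth
relative to $\gM$, and that the nondegeneracy condition
$-\nabla f(\bar W)\in\ri\partial\psi(\bar W)$ holds. Then, almost surely
on the event $\{\hat W^t\to\bar W\}$, there is $T_0$ such that
$\hat W^t\in\gM$ for all $t\ge T_0$.
\end{reptwo}

\begin{proof}
We follow the comparison argument of \cite[Lemma~3.5]{WLX26}. Fix an
outcome and subgradients $Y^t\to\bar Y:=-\nabla f(\bar W)$ as in
Theorem~\ref{thm:stationary}. Near $\bar W$, the manifold $\gM$ is the
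graph of a smooth map over its tangent space $N^\perp$. For large $t$,
let $X^t$ be the point of this graph with the same tangential component
as $\hat W^t$. Then
\[
  X^t\in\gM,\qquad X^t\to\bar W,\qquad D^t:=\hat W^t-X^t\in N.
\]
We show that $D^t=0$ for large $t$.

Take $r,\rho$ for $\bar Y$ from Definition~\ref{def:pr}. By nondegeneracy
and item~3 of Definition~\ref{def:ps}, there is $\delta\in(0,r)$ such
that $\bar Y+\delta u\in\partial\psi(\bar W)$ for every unit vector
$u\in N$. Fix such a $u$. Item~4 gives $Z^t\in\partial\psi(X^t)$ with
$Z^t\to\bar Y+\delta u$. We have $\psi(X^t)\to\psi(\bar W)$ by item~1,
and $\psi(\hat W^t)\to\psi(\bar W)$ by subdifferential continuity. So,
for large $t$, inequality \eqref{eq:pr} applies in both directions:
\begin{align*}
  \psi(\hat W^t)&\ge\psi(X^t)+\inprod{Z^t}{D^t}-\tfrac\rho2\norm{D^t}^2,\\
  \psi(X^t)&\ge\psi(\hat W^t)-\inprod{Y^t}{D^t}-\tfrac\rho2\norm{D^t}^2.
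\end{align*}
Adding gives $\inprod{Z^t-Y^t}{D^t}\le\rho\norm{D^t}^2$, and hence
\[
  \delta\inprod{u}{D^t}
  \le\big(\norm{Z^t-Y^t-\delta u}+\rho\norm{D^t}\big)\norm{D^t}.
\]
The factor in parentheses tends to zero. Apply this to the finitely many
vectors $u=\pm u_i$, where $\{u_i\}$ is an orthonormal basis of $N$.
Since $D^t\in N$, for all large $t$ we get
\[
  \norm{D^t}\le\sum_i|\inprod{u_i}{D^t}|\le\tfrac12\norm{D^t}.
\]
Thus $D^t=0$ and $\hat W^t=X^t\in\gM$.
\end{proof}

\section{Additional Remarks on the Hypotheses}
\label{app:more}

The proofs above do not depend on this section.

\subsection{Random Limit Points}

When the stationary points form a continuum, each event
$\{\hat W^t\to\bar W\}$ may have probability zero. The usual density
argument shows that one exceptional null set serves all $\bar W$. Almost
surely, every $\nabla f_{\xi_t}$ is $L$-Lipschitz and \eqref{eq:iid}
holds for all $\bar W\in\mathbb Q^n$. The first statement in
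\eqref{eq:iid} extends to all $\bar W\in\R^n$ because both of its sides
are $L$-Lipschitz in $\bar W$. The second extends because changing
$\bar W$ changes $\{g^k\}$ by a bounded sequence. All later steps were
deterministic, so both theorems hold almost surely for all $\bar W$
simultaneously.

\subsection{Failure of the Speed Condition}

Let $\xi$ be uniform on $\{-1,1\}^2$, and take
\[
  f_\xi(W)=\inprod{\xi}{W},\qquad
  \psi(W)=\tfrac12W_1^2+\tfrac12|W_2|,
\]
with $W^0=0$, $\eta_t=t^{-1/2}$, $c_t=1$, and $\epsilon_t=0$. Then $f=0$,
$s_t=1$, $\alpha_t=t$, and $P^t=p_tI$ with $p_t=t^{1/3}+\epsilon$. Since
$\partial\psi(0)=\{0\}\times[-\frac12,\frac12]$, the hypotheses of
Theorem~\ref{thm:identify} hold for $\bar W=0$ and $\gM=\R\times\{0\}$.

Solving the subproblem gives $W_1^t=-V_1^t/(t+p_t)$, and $W_2^t=0$
whenever $|V_2^t|\le t/2$. As $V^t/t\to0$ almost surely, we have
$\hat W^t=W^t\to0$ almost surely. However,
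\[
  (t+1+p_{t+1})(W_1^{t+1}-W_1^t)
  =-(\xi_{t+1})_1-(1+p_{t+1}-p_t)W_1^t,
\]
so $t\,|W_1^{t+1}-W_1^t|\to1$. Condition \eqref{eq:speed} therefore fails
with probability one, although Theorem~\ref{thm:identify} applies.

\end{document}
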